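\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\err}{\mathit{error}}
\newcommand{\OPT}{\mathit{OPT}}

\title{Short Proofs of Parsimonious Learning-Augmented Approximations\\
for Dense Instances of $\mathcal{NP}$-hard Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bampis, Escoffier and Xefteris showed that logarithmically many one-bit
predictions give a near-optimal solution to dense \textsc{Max-CUT}, and more
generally to any smooth polynomial integer program, with a loss that is linear
in the prediction error. We give short proofs of both results. For
\textsc{Max-CUT}, one greedy pass over the vertices replaces linear programming
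and rounding. For general programs, one linear program and the mean value
theorem replace the recursive linearization. The algorithms are also faster and
need fewer predictions.
\end{abstract}

\section{Introduction}

A learning-augmented algorithm receives, along with its input, advice that may
be wrong. Following Lykouris and Vassilvitskii~\cite{LV}, one asks that it do
well on correct advice (\emph{consistency}), lose little on slightly wrong advice
(\emph{smoothness}), and keep a worst-case guarantee on any advice
(\emph{robustness}). Since advice has a cost, one may also ask that it use
little of it~\cite{IKPP}.

Bampis, Escoffier and Xefteris~\cite{BEX} achieved all of these goals for dense
instances of several $\mathcal{NP}$-hard problems. Their algorithms query the
predicted values of $O(\log n)$ random variables. Cohen-Addad et
al.~\cite{CDGLP} and Ghoshal, Makarychev and Makarychev~\cite{GMM} studied
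related models, in which the advice is an optimal solution corrupted by random
noise. In~\cite{BEX}, and here, the mistakes may be adversarial.

\paragraph*{Approximation algorithms}
The first approximation schemes for dense \textsc{Max-CUT} are due to Arora,
Karger and Karpinski~\cite{AKK} and to Fernandez de la Vega~\cite{Vega}. The
proof in~\cite{BEX} follows~\cite{AKK}. It decomposes each polynomial
recursively, estimates the pieces by one recursive procedure, and turns the
estimates into linear constraints by a second one. Each procedure needs an
induction to control the accumulated error. The proof also imports sampling
lemmas from~\cite{FLP} and a rounding lemma for polynomials from~\cite{AKK}, and
it searches over both the unknown prediction error and the unknown optimal value.

Greedy schemes for dense \textsc{Max-CUT} are known as well. Goldreich,
Goldwasser and Ron~\cite{GGR} place the vertices block by block, with a fresh
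sample for every block. Mathieu and Schudy~\cite{MS} place them in random order,
with a martingale analysis that Yaroslavtsev~\cite{Yar} later extended.

\subsection{Our contribution}

We prove the guarantees of~\cite{BEX} with different algorithms, whose analysis
needs none of the steps just listed. We begin with the main theorem of that paper.
Here $S$ is the sample, $\err$ counts the wrong predictions in it, and $\delta$
is the edge density.

\begin{theorem}\label{thm:main}
Let $G$ be a $\delta$-dense graph, let $\epsilon>0$, and let
$|S|\ge 384\ln n/(\epsilon\delta)^2$. Algorithm \textsc{LAA-Sweep} takes time
$\tilde O(n^2)$ and, with probability at least $1-3/n^2$, finds a cut of size at
least
\[
 \max\Big\{1-\epsilon-8\frac{\err}{\delta|S|},\ 0.878\Big\}\cdot\OPT .
\]
Thus it is $(1-\epsilon)$-consistent,
$\big(1-\epsilon-8\frac{\err}{\delta|S|}\big)$-smooth and $0.878$-robust.
\end{theorem}

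Theorem~1 of~\cite{BEX} has the same ratios, with
$|S|=\Theta(\ln n/(\epsilon^3\delta^4))$ and running time $O(n\cdot T_{LP})$.
Here $T_{LP}=\Omega(n^2)$ is the cost of a linear program with $n$ variables and
$O(n)$ constraints.

Our algorithm places the vertices greedily in a fixed order
(Section~\ref{sec:cut}). It counts the neighbours already placed exactly, and it
uses the sample only for the neighbours still to come. The error made at each
vertex is then a \emph{fixed} linear form in the predictions, whatever was
decided earlier. So one sample serves all the vertices, and no martingale is
needed.

In Section~\ref{sec:pip} we prove the general theorem
\cite[Theorem~10]{BEX}, for every degree and with polynomial constraints. The
coefficients of the gradients give a short list of linear forms. Two points of
the cube that nearly agree on these forms nearly agree on the objective and on
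every constraint. It therefore suffices to find a point that matches the sample
on the list, which is a single linear program.

Several ingredients come from earlier work. Estimating linear forms of the
optimum from a sample is the idea of~\cite{AKK,Vega}, and the prediction model
is that of~\cite{BEX}. The hybrid argument of Section~\ref{sec:cut} is adapted
from~\cite{GGR}, and randomized rounding is due to Raghavan and
Thompson~\cite{RT}. Searching for a feasible point whose linear measurements are
close to those of a sparse vector appears in the work of Alon et al.~\cite{ALSV}
and Barman~\cite{Bar}; see~\cite{BCCF} for recent covering results for
polynomials of fixed degree. For unconstrained quadratic objectives with noisy
advice, a single concave program is already used in~\cite{GMM}.

The only external result behind our consistency and smoothness bounds is
Hoeffding's inequality. As in~\cite{BEX}, robustness comes from also running a
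prediction-free algorithm.

\section{Notation and Preliminaries}\label{sec:prelim}

Throughout, $n\ge2$, and $\OPT$ is the optimal value of the instance at hand.

\begin{definition}
A graph on $\{1,\dots,n\}$ is \emph{$\delta$-dense} if it has
$\delta n(n-1)/2$ edges, where $\delta>0$.
\end{definition}

\begin{definition}
A \emph{polynomial integer program} (PIP) asks to maximize a polynomial $p(x)$
over $x\in\{0,1\}^n$, subject to polynomial constraints $l_i\le p_i(x)\le u_i$
for $i=1,\dots,m$. It is \emph{$c$-smooth of degree $d$} if $p,p_1,\dots,p_m$
have degree at most $d$ and, in each of them, every monomial of degree $k$ has a
coefficient of absolute value at most $cn^{d-k}$.
\end{definition}

\paragraph*{Prediction Model}
Fix an optimal solution $a\in\{0,1\}^n$. Then draw a multiset $S$ of independent
uniform indices from $\{1,\dots,n\}$. For every index $j$ that occurs in $S$, the
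algorithm receives a bit $\hat a_j$. These bits may depend on $S$ in any way.
With sums over $S$ taken with multiplicity, and $e_j$ the $j$th unit vector, put
\[
 \err=\sum_{j\in S}|\hat a_j-a_j|,
 \qquad
 w=\frac{n}{|S|}\sum_{j\in S}\hat a_j\,e_j .
\]
The algorithm does not know $\err$. Our running times count arithmetic
operations and treat the vector $w$ as part of the input.

\paragraph*{Learning-augmented approximation (LAA) framework}
Suppose that an algorithm attains the ratio $\gamma(\err)$ with high
probability, where $\gamma$ is continuous. We then call it $\gamma$-smooth and
$\gamma(0)$-consistent. We call it $\beta$-robust if, for any predictions, it
attains the ratio $\beta$ with high probability.

\paragraph*{Notation}
For a finite set $L\subseteq[-1,1]^n$, let
$\|u\|_L=\max_{v\in L}|v\cdot u|$, read as $0$ if $L$ is empty. This is a
seminorm, and $\|u\|_L\le\|u\|_1$.

We use Hoeffding's inequality~\cite{Hoe} in the following form. If $X$ is a sum
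of $k$ independent random variables with values in $[-n/k,\,n/k]$, then for all
$\eta>0$,
\begin{equation}\label{eq:hoeffding}
 \Pr\big[\,|X-\mathbb{E}X|>\eta n\,\big]\le 2\exp(-k\eta^2/2).
\end{equation}

\section{\textsc{Max-CUT}}\label{sec:cut}

Let $N(i)$ be the neighbourhood of vertex $i$ in $G=(V,E)$. The cut described by
$x\in\{0,1\}^n$ has size
\[
 p(x)=\sum_{\{i,j\}\in E}(x_i+x_j-2x_ix_j).
\]
As a function of $x_i$ alone, $p$ is affine with slope
$|N(i)|-2\sum_{j\in N(i)}x_j$.

\subsection{Overview of Algorithm \textsc{Sweep}}

For $i=1,\dots,n$ in turn, \textsc{Sweep} estimates this slope by
\[
 g_i=|N(i)|-2\sum_{j\in N(i),\,j<i}z_j-2\sum_{j\in N(i),\,j>i}w_j .
\]
It sets $z_i=1$ if $g_i\ge0$, and $z_i=0$ otherwise. It returns $z$, after
$O(n+|E|)$ operations.

\subsection{Estimating Linear Forms via Sampling and Predictions}

\begin{lemma}\label{lem:sample}
Fix $\eta>0$ and a finite set $L\subseteq[-1,1]^n$ before $S$ is drawn. With
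probability at least $1-2|L|\exp(-|S|\eta^2/2)$, every choice of predictions
satisfies
\[
 \|w-a\|_L\le\Big(\eta+\frac{\err}{|S|}\Big)n .
\]
\end{lemma}

\begin{proof}
Let $w^*=\frac{n}{|S|}\sum_{j\in S}a_je_j$. For $v\in L$, the number
$v\cdot w^*$ is a sum of $|S|$ independent terms of absolute value at most
$n/|S|$, and its mean is $v\cdot a$. By~\eqref{eq:hoeffding} and a union bound,
$\|w^*-a\|_L\le\eta n$ with the stated probability. Moreover,
$\|w-w^*\|_L\le\|w-w^*\|_1=n\cdot\err/|S|$ always holds.
\end{proof}

\subsection{Analysis of \textsc{Sweep}}

\begin{theorem}\label{thm:sweep}
Let $G$ be $\delta$-dense, let $\epsilon>0$, and let
$|S|\ge384\ln n/(\epsilon\delta)^2$. With probability at least $1-2/n^2$, the
output of \textsc{Sweep} satisfies
$p(z)\ge\big(1-\epsilon-8\frac{\err}{\delta|S|}\big)\OPT$.
\end{theorem}

\begin{proof}
Let $v_i$ be the indicator vector of $\{j\in N(i):j>i\}$. Consider the cuts
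\[
 h^i=(z_1,\dots,z_i,a_{i+1},\dots,a_n),\qquad i=0,\dots,n,
\]
which lead from $h^0=a$ to $h^n=z$. The cuts $h^{i-1}$ and $h^i$ agree outside
coordinate $i$, and the slope of $p$ in that coordinate is
$g_i+2v_i\cdot(w-a)$. The greedy choice ensures that $(a_i-z_i)g_i\le0$. Hence
\[
 p(h^{i-1})-p(h^i)=(a_i-z_i)\big(g_i+2v_i\cdot(w-a)\big)\le2\,|v_i\cdot(w-a)| .
\]
Summing over $i$, and noting that $v_n=0$, we get
\begin{equation}\label{eq:loss}
 \OPT-p(z)\le2\sum_{i=1}^{n-1}|v_i\cdot(w-a)| .
\end{equation}
Apply Lemma~\ref{lem:sample} with $L=\{v_1,\dots,v_{n-1}\}$ and
$\eta=\epsilon\delta/8$, so that $|S|\eta^2/2\ge3\ln n$. With probability at
least $1-2/n^2$, the right side of~\eqref{eq:loss} is at most
$2n(n-1)(\eta+\err/|S|)$. A random cut shows that
$\OPT\ge|E|/2=\delta n(n-1)/4$. Thus $2n(n-1)\le8\,\OPT/\delta$, and the claim
follows.
\end{proof}

\subsection{LAA Framework}

\paragraph*{Consistency \& Smoothness.}
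Both are given by Theorem~\ref{thm:sweep}.

\paragraph*{Robustness.}
We use the same published result as~\cite{BEX}: the Goemans--Williamson
algorithm~\cite{GW} has a randomized $\tilde O(n^2)$-time
implementation~\cite{AK,Tre} whose cut has expected size at least
$0.8785\,\OPT$. Algorithm \textsc{LAA-Sweep} runs it $\lceil488\ln n\rceil$
times, runs \textsc{Sweep} once, and keeps the largest cut.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Markov's inequality, one Goemans--Williamson run loses more than
$0.122\,\OPT$ with probability at most $0.1215/0.122=1-1/244$. So all the runs do
with probability at most $1/n^2$. Combine this with Theorem~\ref{thm:sweep}.
\end{proof}

\begin{remark}
For success probability $3/4$, the sample size need not depend on $n$. Indeed,
$v_i\cdot w^*$ has variance at most $n^2/(4|S|)$, so
\[
 \mathbb{E}\Big[\,2\sum_{i<n}|v_i\cdot(w^*-a)|\Big]
 \le\frac{n(n-1)}{\sqrt{|S|}}\le\frac{4\,\OPT}{\delta\sqrt{|S|}} .
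\]
By~\eqref{eq:loss} and Markov's inequality, $|S|\ge256/(\epsilon\delta)^2$ then
gives the ratio of Theorem~\ref{thm:sweep}. If $\delta$ is constant, as
in~\cite{BEX}, this also gives robustness without semidefinite programming: take
$\epsilon=0.122$, try all labellings of such a sample, and repeat $O(\log n)$
times.
\end{remark}

\section{Smooth Polynomial Integer Programs}\label{sec:pip}

Fix a feasible $c$-smooth PIP of degree $d$. For each
$q\in\{p,p_1,\dots,p_m\}$, collect the terms of its gradient by monomial:
\[
 \nabla q(x)=\sum_{\mu}\mu(x)\,g_{q,\mu},\qquad g_{q,\mu}\in\mathbb{R}^n .
\]
Here $\mu$ ranges over the monomials of degree less than $d$. Let $L$ consist of
the vectors $g_{q,\mu}/\|g_{q,\mu}\|_\infty$ with $g_{q,\mu}\ne0$. There are at
most $n^k$ monomials of degree $k$, so $|L|\le2(m+1)n^{d-1}$.

\begin{lemma}\label{lem:lip}
For all $q\in\{p,p_1,\dots,p_m\}$ and $x,x'\in[0,1]^n$,
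\[
 |q(x)-q(x')|\le\frac{cd(d+1)}{2}\,n^{d-1}\,\|x-x'\|_L .
\]
\end{lemma}

\begin{proof}
Let $\mu$ have degree $k$. The $j$th entry of $g_{q,\mu}$ is the coefficient of
$x_j\mu$ in $q$, multiplied by the exponent of $x_j$ in $x_j\mu$. Hence
$\|g_{q,\mu}\|_\infty\le(k+1)\,cn^{d-k-1}$. By the mean value theorem,
$q(x)-q(x')=\nabla q(\xi)\cdot(x-x')$ for some $\xi\in[0,1]^n$. Since
$|\mu(\xi)|\le1$,
\[
 |q(x)-q(x')|\le\sum_\mu|g_{q,\mu}\cdot(x-x')|
 \le\sum_{k=0}^{d-1}n^k\,(k+1)\,cn^{d-k-1}\,\|x-x'\|_L . \qedhere
\]
\end{proof}

Let $P$ be the set of points of $[0,1]^n$ that satisfy the \emph{linear}
constraints of the PIP, if it has any. Note that $a\in P$. Algorithm \textsc{Fit}
has two steps.
\begin{enumerate}
\item Find $y\in P$ that minimizes $\|y-w\|_L$. That is, minimize $t\ge0$ subject
to $y\in P$ and $-t\le v\cdot(y-w)\le t$ for all $v\in L$.
\item Independently for each $i$, set $z_i=1$ with probability $y_i$, and $z_i=0$
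otherwise. Return $z$.
\end{enumerate}
Its running time is $O(T'_{LP})$, where $T'_{LP}$ is the cost of writing down and
solving this linear program. The program has $n+1$ variables and
$O(n+(m+1)n^{d-1})$ constraints.

\begin{theorem}\label{thm:pip}
For $\epsilon>0$, put
\[
 \eta=\frac{2\epsilon}{3cd(d+1)},\qquad
 s_0=\frac{2}{\eta^2}\ln\big(8(m+1)n^{d+1}\big).
\]
Suppose that $|S|\ge s_0$ and $n\ge s_0$. Then, with probability at least
$1-1/n^2$, the output of \textsc{Fit} satisfies
\[
 p(z)\ge\OPT-\Delta
 \qquad\text{and}\qquad
 l_i-\Delta\le p_i(z)\le u_i+\Delta\quad(i=1,\dots,m),
\]
where $\Delta=\big(\epsilon+cd(d+1)\frac{\err}{|S|}\big)n^d$.
\end{theorem}

\begin{proof}
Given $y$ and $v\in L$, the number $v\cdot z$ is a sum of $n$ independent terms
in $[-1,1]$, and its mean is $v\cdot y$. So~\eqref{eq:hoeffding} with a union
bound, and Lemma~\ref{lem:sample}, show respectively that
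\[
 \|z-y\|_L\le\eta n
 \qquad\text{and}\qquad
 \|w-a\|_L\le\Big(\eta+\frac{\err}{|S|}\Big)n
\]
each fail with probability at most $2|L|\exp(-s_0\eta^2/2)\le1/(2n^2)$. Assume
that both hold. Since $a\in P$, we have $\|y-w\|_L\le\|a-w\|_L$. Therefore
\begin{equation}\label{eq:close}
 \|z-a\|_L\le\|z-y\|_L+\|y-w\|_L+\|w-a\|_L
 \le\Big(3\eta+2\frac{\err}{|S|}\Big)n .
\end{equation}
Lemma~\ref{lem:lip} now gives $|q(z)-q(a)|\le\Delta$ for every
$q\in\{p,p_1,\dots,p_m\}$. As $a$ is feasible and optimal, we are done.
\end{proof}

\paragraph*{Comparison with the original statement}
Let $n^f=(m+1)n^d$, and assume without loss of generality that $c\ge1$ and
$\epsilon\le1$. For $d\ge2$, Theorem~\ref{thm:pip} improves on
\cite[Theorem~10]{BEX} in every parameter.
\begin{center}
\begin{tabular}{l|c|c}
 & \cite{BEX} & Theorem~\ref{thm:pip}\\ \hline
Sample size & $\Theta(c^4d^7f\epsilon^{-3}\ln n)$ & $O(c^2d^4f\epsilon^{-2}\ln n)$\\
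Coefficient of $n^d\cdot\err/|S|$ & $4ec\,d(d-1)$ & $c\,d(d+1)$\\
Success probability & $1/2$ & $1-1/n^2$\\
Linear programs solved & $O(n\ln(cn^d))$ & $1$
\end{tabular}
\end{center}
In both proofs the constraints are met approximately. Our condition $n\ge s_0$
follows from $|S|\le n$, which the proof in~\cite{BEX} uses. The next two remarks
cover the boundary cases.

\begin{remark}[Degree one]
For $d=1$ the bound in~\cite{BEX} has no $\err$ term. To match it, let $y$
maximize $p$ over $P$ in Step~1. Then $y$ satisfies all constraints and
$p(y)\ge\OPT$. By Lemma~\ref{lem:lip} and the bound $\|z-y\|_L\le\eta n$, rounding
changes each polynomial by at most $c\eta n\le\epsilon n$.
\end{remark}

\begin{remark}[Small $n$]
With the sample size and success probability of~\cite{BEX}, the condition
$n\ge s_0$ can be dropped for $d\ge2$. Let $n<s_0$ and $|S|\ge3s_0/\eta$, a
threshold of order $c^3d^6f\epsilon^{-3}\ln n$. Return $z_j=\hat a_j$ for sampled
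$j$, and $z_j=0$ otherwise. Call an index \emph{rare} if it is drawn fewer than
$|S|/(2n)$ times. By Chebyshev's inequality, this has probability at most
$4n/|S|\le4\eta/3$. By Markov's inequality, at most $3\eta n$ indices are rare
with probability at least $5/9$. Every other index with $z_j\ne a_j$ adds at
least $|S|/(2n)$ to $\err$. So $\|z-a\|_1\le(3\eta+2\,\err/|S|)n$, which
gives~\eqref{eq:close}.
\end{remark}

\paragraph*{LAA Framework}
Suppose that the PIP has an $\alpha$-approximation algorithm with running time
$T_{ALG}$. Run it and \textsc{Fit}, and keep the output with the larger objective
value. This takes time $O(T'_{LP}+T_{ALG})$. Under the hypotheses of
Theorem~\ref{thm:pip}, the value is at least $\max\{\OPT-\Delta,\ \alpha\,\OPT\}$
with high probability, which recovers \cite[Theorem~11]{BEX}.

\section{Applications}

If $\OPT\ge\gamma n^d$ for a constant $\gamma>0$, then Theorem~\ref{thm:pip} with
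accuracy $\gamma\epsilon$ gives the ratio
$1-\epsilon-cd(d+1)\frac{\err}{\gamma|S|}$. This covers the other problems
considered in~\cite{BEX}, through the formulations of~\cite{AKK}.

\paragraph*{\textsc{Max}-$k$-\textsc{SAT}, \textsc{Max-DICUT} and
\textsc{Max-HYPERCUT}}
A dense instance has $\Omega(n^d)$ distinct clauses, arcs or hyperedges, each on
at most $d$ variables, with $d$ constant. Let $p$ be the sum of the multilinear
polynomials that indicate whether each is satisfied or cut. Any $i$ variables
occur together in $O(n^{d-i})$ of the summands, so $p$ is $O(1)$-smooth. A
uniformly random assignment shows that $\OPT=\Omega(n^d)$.

\paragraph*{$k$-\textsc{Densest Subgraph}}
Let $G$ be $\delta$-dense and $k=\Omega(n)$. We maximize
$\sum_{\{i,j\}\in E}x_ix_j$ subject to $\sum_ix_i=k$. A random $k$-set shows that
$\OPT\ge\delta k(k-1)/2$. The constraint is linear, so $\sum_iy_i=k$, and the
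all-ones vector belongs to $L$. Thus $\|z-y\|_L\le\eta n$ gives
$|\sum_iz_i-k|\le\eta n$. Adding or removing at most $\eta n$ vertices makes $z$
exactly feasible and loses at most $\eta n^2$ further edges.

\end{document}
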